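# Stochastically Optimal Channel Sensing for Multichannel Cognitive Packet Transmission under Arbitrary False Alarm Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a secondary user that senses one of $N$ primary channels at a time, holds an idle channel until its primary user returns, and then resumes periodic sensing. The channels are independent and identical, with exponential busy and idle periods. False alarms occur, but a busy channel is never declared idle. We prove that always sensing the channel most likely to be idle minimizes the extended delivery time in stochastic order, among all adaptive policies and jointly for all packet sizes. This holds for every number of channels, primary load, sensing period and false alarm probability below one. We require that at most one channel is initially more likely to be idle than in steady state, which covers the stationary start and every state the policy reaches from it. We also find the exact false alarm threshold above which round-robin sensing from the stationary start is no longer optimal. Finally, we show that the same policy stochastically minimizes the service times and busy periods of the secondary queue, given their starting states.

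## I. Introduction

An interweave cognitive radio lets a secondary user (SU) transmit on licensed spectrum while the primary user (PU) is silent. Every return of the PU interrupts the SU, which must find another idle period before it can finish its packet. The sum of the transmission and waiting times is the extended delivery time (EDT) [1].

Usman, Yang and Alouini [2] obtained the exact EDT distribution for one channel with perfect sensing. They named multiple channels with imperfect sensing as the next problem. In that setting the EDT depends on where the SU looks. A channel just reported busy may in fact be idle, and each observation affects later searches as well as the current one. A designer therefore needs to know which sensing rule is best, and whether the answer depends on the packet size or the deadline. This paper answers both questions for identical channels.

### A. Previous Work

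The analysis of [2] is carried over to non-work-preserving transmission in [3]. That paper also introduces the false alarm model used here, and treats it approximately for one channel. The mean EDT with several channels is evaluated in [4]. The mean file transfer time over heterogeneous channels is studied in [5], where maximizing throughput is shown not to minimize transfer time in general.

Optimal channel selection has mostly been studied for slotted access. There the *myopic* policy, which senses the channel most likely to be idle, maximizes the expected throughput of identical, positively correlated channels under perfect sensing [6]–[8]. Its effective bandwidth optimality, again under perfect sensing, is treated in [9].

With false alarms, Zhao and Krishnamachari [10] prove throughput optimality for two channels. They require the false alarm probability to be small enough for the myopic policy to be a round robin, and they point out that optimality may be lost otherwise. Wang *et al.* [11] treat any number of channels under the same bound and a condition on the discount factor. The optimality result for homogeneous systems in [12] also restricts the parameters. The false alarm bound of [10], [11] tends to zero as sensing becomes fast relative to the PU dynamics, which is the usual design regime.

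### B. Contribution

We work with the access protocol of [2], [3] and place no bound on the false alarm probability. The contributions are as follows.

1. For independent, identical Markov channels without missed detections, we prove that the myopic policy maximizes the probability of meeting every deadline for every packet size (Theorem 1). At most one initial idle probability may exceed its stationary value. To our knowledge, the earlier optimality theorems with false alarms concern expected rewards and hold only on part of the parameter range.
2. For the stationary start, we give a necessary and sufficient condition for round-robin sensing to be optimal (Corollary 1).
3. We show that both packet types of [2] receive stochastically minimal service times, and that busy periods are stochastically minimal, given their starting states (Corollaries 2 and 3).

As in [6]–[8], the proof combines backward induction with an interchange of two decisions. It also uses the convexity of partially observed value functions [13] and comparisons in the spirit of Blackwell [14]. The new difficulty is that the myopic policy no longer follows a fixed cyclic order. We handle it by bounding the information lost in an interchange by the value of one transmission slot. This bound uses error-free monitoring during transmission, so our theorem does not settle the slotted model of [10].

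Section II describes the model. Section III proves the main theorem, and Section IV applies it to the secondary queue. Section V concludes. Supporting proofs are in the appendices.

## II. System Model and Problem Formulation

There are $N\ge2$ independent primary channels. Each alternates between busy periods (state 0) and idle periods (state 1), which are exponential with means $\lambda$ and $\mu$, respectively. Put
$$\pi=\frac{\mu}{\lambda+\mu},\qquad \kappa=\frac1\lambda+\frac1\mu,\qquad \tau_s(x)=\pi+(x-\pi)e^{-\kappa s}.$$
A channel that is idle with probability $x$ is idle with probability $\tau_s(x)$ after a time $s$.

At each sensing instant the SU examines one channel of its choice. A busy channel is always reported busy. An idle channel is reported busy with probability $\varepsilon\in[0,1)$, independently of everything else. We write $d=1-\varepsilon$.

After a busy report, the SU waits one sensing period $T_s>0$ and senses again. After an idle report, it transmits until the PU returns, which it notices immediately. It then waits $T_s$ and senses again. The sensing instants are therefore
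$$t_1=0,\qquad t_{k+1}=t_k+D_k+T_s .$$
Here $D_k=0$ after a busy report, and otherwise $D_k$ is the length of the transmission slot. Transmission is work-preserving, so a packet with transmission time $T_{tr}$ has
$$T_{ED}=T_{tr}+T_s\big(\min\{k:\ t_{k+1}-kT_s\ge T_{tr}\}-1\big). \tag{1}$$

A *policy* chooses each sensed channel from all past observations, possibly at random. The *belief* of a channel is its conditional probability of being idle. We take the initial channel states to be independent, so they remain independent given the observations. Beliefs change as follows.

- The belief of an unobserved channel evolves by $\tau_s$.
- A busy report changes $x$ to $\varphi(x)=\varepsilon x/(1-dx)\le x$.
- At the end of a transmission slot, the vacated channel has belief $0$.

A policy is *myopic* if it always senses a channel of largest belief. A belief vector is *regular* if at most one entry exceeds $\pi$. The stationary vector $(\pi,\dots,\pi)$ is regular. Under every policy, regularity passes from one sensing instant to the next.

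## III. Extended Delivery Time Analysis

### A. Optimal Sensing Policy

**Theorem 1.** *Let $N\ge2$, $\lambda,\mu,T_s>0$ and $0\le\varepsilon<1$, and let the initial belief vector be regular.*

*(i) For every $n$ and every bounded, Borel, coordinatewise nondecreasing function $g$, every myopic policy maximizes $E[g(t_1,\dots,t_{n+1})]$.*

*(ii) A myopic policy and any other policy can be realized on one probability space so that, almost surely, the myopic EDT is no larger for all $T_{tr}>0$ simultaneously. In particular, the myopic policy maximizes $\Pr[T_{ED}\le t]$ for all $t$ and $T_{tr}$.*

Part (ii) follows from part (i), Eq. (1) and the following coupling theorem [14]. Suppose two random real sequences satisfy $E[g(X_1,\dots,X_n)]\le E[g(X_1^*,\dots,X_n^*)]$ for all $n$ and all bounded Borel nondecreasing $g$. Then they can be coupled so that $X_k\le X_k^*$ for all $k$ almost surely. The coupling need not give the two policies the same channel realization.

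We prove part (i) in the next three subsections. Fix $n$ and $g$. Changing $\varepsilon$ by $\delta$ changes the value of any policy by at most $2n|\delta|\sup|g|$. The inequalities between values proved below therefore extend to $\varepsilon=0$ by continuity, and we assume $\varepsilon>0$. We abbreviate
$$T=T_s,\qquad \rho=e^{-\kappa T},\qquad a=\pi(1-\rho),\qquad b=(1-\pi)(1-\rho).$$
Throughout, $D$ is exponential with mean $\mu$.

### B. Value Functions

*Vectors and chords.* We identify a belief $x$ with the row vector $(1-x,x)$. The arguments $0$ and $1$ always denote beliefs, with vectors $e_0$ and $e_1$. A nonzero vector $w=(w_0,w_1)\ge0$ has belief $\bar w=w_1/(w_0+w_1)$. Functions of a belief are extended to such vectors by positive homogeneity.

A *chord* of a function $f$ is a linear function that agrees with $f$ at two vectors of different beliefs. The smaller of the two beliefs is its *left end*.

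Let $P_s$ be the transition matrix of a channel over a time $s$, and put
$$P=P_T=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\qquad F=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix}.$$
A busy report maps $w$ to $wF$. Both $P_s$ and $F$ preserve the order of beliefs and the bound $\bar w\le\pi$. Moreover,
$$wFP_s-wP_sF=d\,[\,w_0P_s(0,1)e_1-w_1P_s(1,0)e_0\,], \tag{2}$$
so the belief of $wP_sF$ is at most that of $wFP_s$.

*Contexts.* We display a few channels as arguments and collect all other data in a *context* $z=(h,t,r)$. Here $h$ is the record of past sensing instants and $t$ is the current time. The list $r$ contains the beliefs of the undisplayed channels, **all of which are at most $\pi$**. A channel with belief at most $\pi$ may be displayed or not, as convenient.

The *horizon* of $z$ is $n$ minus the length of $h$. We write
$$z+s=(h,\,t+s,\,\tau_s(r)),\qquad z^+=((h,t),\,t,\,r).$$

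*Values.* Let $V(z;\cdot)$ be the optimal expected value of $g$ when the next sensing instant is $t$. At horizon zero it equals $g(h,t)$. Let $U(z;\cdot)$ be the optimal value when the next sensing instant is $t+T$, so that
$$U(z;w,v)=V(z+T;\,wP,\,vP). \tag{3}$$
The value of a fixed policy is linear in the joint law of the channel states. Hence $V$ and $U$ are convex and positively homogeneous, and thus subadditive, in the joint measure of the displayed channels. This holds whether or not the measure is a product. Both functions are symmetric in the channels.

For $f\in\{U,V\}$ and a possibly empty list of vectors $v$, define
$$f^\bullet(z;v)=E\big[f(z+D;\,0,\,vP_D)\big]. \tag{4}$$
This is the value when the SU first holds one further channel until its PU returns. Sensing a channel with vector $w$ and then continuing optimally has value
$$Q(z;w,v)=U(z^+;\,wF,\,v)+d\,w_1\,U^\bullet(z^+;v). \tag{5}$$
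The dynamic programming equation says that $V$ is the maximum of (5) over the sensed channel. Theorem 1(i) therefore follows from the next statement with $m=n$.

$(\mathrm M_m)$ *At every horizon from $1$ to $m$ and every regular belief vector, each channel of largest belief maximizes $Q$.*

### C. Value of an Idle Channel

The first four lemmas do not assume that the myopic policy is optimal. Lemmas 1–3 are proved in Appendices A–C.

**Lemma 1.** *$V$ and $U$ are nondecreasing in $h$ and $t$. On the set where all beliefs are at most $\pi$, they are nondecreasing in each belief.*

The next lemma says that holding a channel is at least as good as knowing that it is idle.

**Lemma 2.** *For every context $z$ and $x\in[0,1]$, we have $V(z;x)\le V^\bullet(z)$ and $U(z;x)\le U^\bullet(z)$. Moreover,*
$$\varepsilon a\,[U(z;1)-U(z;0)]\le d\,[U^\bullet(z)-U(z;0)]. \tag{6}$$

For two idle channels we use the quantity
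$$f^{\bullet\bullet}(z;v)=E\big[(1-e^{-\kappa D})f(z+D;0,\pi,vP_D)+e^{-\kappa D}f^\bullet(z+D;0,vP_D)\big].$$

**Lemma 3.** *For every context $z$, we have $V(z;1,1)\le V^{\bullet\bullet}(z)$ and $U(z;1,1)\le U^{\bullet\bullet}(z)$.*

We now bound the cost of acting on an inaccurate belief. Fix a context $z$ and $\theta\ge0$. For $s\ge0$ put
$$K_s(w)=U(z+s;0,w),\quad H_s=U^\bullet(z+s;0),\quad y_s=e^{-\kappa(\theta+s)},\quad p_s=\pi(1-y_s). \tag{7}$$

**Lemma 4.** *Let $\ell_s$ be a chord of $K_s$ with left end in $[p_s,\pi]$, chosen measurably in $s$. Then*
$$\varepsilon a\,[K_s(\pi)-\ell_s(\pi)]\le d\pi\,[H_s-\ell_s(1)], \tag{8}$$
$$b\,E[\ell_D(p_D)-K_0(p_0)]\ \ge\ a\,E\big[y_D(H_D-\ell_D(1))\big]\ \ge\ 0. \tag{9}$$

*Proof.* We drop the subscript $s$ where possible. The function $K$ is convex, and it is nondecreasing on $[0,\pi]$, hence on $[0,1]$. So $\ell$ has slope $\sigma\ge0$, and Lemma 2 gives
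$$K(0)\le\ell(1)\le K(1)\le H.$$
Let $x$ be the left end of $\ell$. The function $K-\ell$ is convex and vanishes at $x$, so
$$K(\pi)-\ell(\pi)\le\frac{\pi-x}{1-x}[K(1)-\ell(1)]\le\pi[K(1)-\ell(1)].$$
The inequality $\varepsilon a[K(1)-\xi]\le d[H-\xi]$ is affine in $\xi$. By Lemma 2 it holds at $\xi=K(0)$ and at $\xi=K(1)$. It therefore holds at $\xi=\ell(1)$, which proves (8).

For (9), let $f(s)=K_s(p_s)$, which is nondecreasing by Lemma 1. Put $G=E[f(D)-f(0)]\ge0$. Since $0\le x-p\le\pi y$,
$$\ell(p)\ge f(s)-\sigma\pi y,\qquad \ell(1)\ge f(s)+\sigma(1-\pi).$$
Combining these so that the slope cancels, we obtain
$$(1-\pi)\ell(p)-\pi y[H-\ell(1)]\ge(1-\pi)f(s)-\pi y[H-f(s)]. \tag{10}$$
By Lemma 1, $H_s=E[K_{s+D}(\tau_D(0))]\le E[f(s+D)]$. The memoryless property then gives
$$e^{-s/\mu}[H_s-f(s)]\le E\big[(f(D)-f(s))\mathbf 1_{\{D>s\}}\big]\le G.$$
Hence
$$E\big[y_D(H_D-f(D))\big]\le G\int_0^\infty\mu^{-1}e^{-\kappa s}\,ds=(1-\pi)G.$$
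Averaging (10) now yields
$$(1-\pi)E[\ell_D(p_D)-f(0)]-\pi E\big[y_D(H_D-\ell_D(1))\big]\ge(1-\pi)^2G\ge0.$$
Multiplying by $1-\rho$ gives (9). ∎

The last lemma uses the induction hypothesis and is proved in Appendix D. Let $\mathcal S$ be the class of homogeneous functions $\Delta\ge0$ for which $\Delta(w)/w_1$ is nonincreasing in $\bar w\in(0,1]$. The latter condition says that $\Delta(w+\eta e_0)\ge\Delta(w)$ whenever $\eta\ge0$ and $w_1>0$.

The class $\mathcal S$ contains $w_1$ and $w_0+w_1$, and it is closed under nonnegative mixtures. It is also closed under the substitution $w\mapsto wM$ for $M=F$ or $M=P_s$. Indeed, $\Delta(wM)/w_1$ is the product of the nonnegative nonincreasing functions $\Delta(wM)/(wM)_1$ and $(wM)_1/w_1$.

**Lemma 5.** *Assume $(\mathrm M_m)$. Let $z=(h,t,r)$ and $z'=(h',t,r)$ have the same horizon, at most $m$, with $h\le h'$. Let $0\le x\le x'\le\pi$. Then*
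$$w\mapsto U(z';x',w)-U(z;x,w)$$
*belongs to $\mathcal S$. The same holds for $V$.*

### D. Interchange of Two Sensing Decisions

We prove $(\mathrm M_m)$ by induction. At horizon one, sensing a channel with belief $x$ has value
$$(1-dx)\,g(h,t,t+T)+dx\,E[g(h,t,t+D+T)].$$
This is nondecreasing in $x$, so $(\mathrm M_1)$ holds.

Now let $m\ge2$, assume $(\mathrm M_{m-1})$, and consider a regular belief vector at horizon $m$. Display a channel $u$ of largest belief and any other channel $v$. Regularity gives $\bar v\le\pi$ and makes the remaining data a context $z$. We must show that $Q(z;u,v)\ge Q(z;v,u)$.

By symmetry and continuity we may assume $\bar u>\bar v>0$. After rescaling,
$$u_1=v_1=1,\qquad v=u+\eta e_0,\qquad \eta>0.$$
Writing $J=e_0\otimes e_1-e_1\otimes e_0$, we have
$$v\otimes u-u\otimes v=\eta J. \tag{11}$$

Let $R(u,v)$ be the value of sensing $u$, then sensing $v$ whatever happens, and then continuing optimally. Clearly $Q(z;u,v)\ge R(u,v)$. If $v$ is sensed first, then $u$ still has the largest belief at the next sensing instant, for either outcome. So $Q(z;v,u)=R(v,u)$ by $(\mathrm M_{m-1})$. It suffices to prove $R(u,v)\ge R(v,u)$.

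Put $\hat z_s=(z^++s+T)^+$ and $\hat z=\hat z_0$. The contexts $\hat z_s$ and $\hat z+s$ differ only in their records, and $\hat z_s$ has the larger one. We use the notation (7) with context $\hat z$ and $\theta=T$. Thus $p_0=a$, and $e_0P_{T+s}$ and $e_1P_{T+s}$ have beliefs $p_s$ and $p_s+y_s$.

Applying (5) twice gives $R=R_1+R_2+R_3$, where
$$\begin{aligned}
R_1(u,v)&=U(\hat z;\,uFP,\,vPF),\\
R_2(u,v)&=d\,(vP)_1\,E[K_D(uFP_{T+D})],\\
R_3(u,v)&=d\,u_1\,E\big[U(\hat z_D;a,vP_{T+D}F)+d\,(vP_{T+D})_1\,U^\bullet(\hat z_D;a)\big].
\end{aligned}$$
The three terms correspond to two busy reports, a busy report followed by an idle one, and an idle first report. Write $\delta_i=[R_i(u,v)-R_i(v,u)]/(d\eta)$.

Let $\ell_s$ be the chord of $K_s$ through $vFP_{T+s}$ and $uFP_{T+s}$. Its left end is $\tau_{T+s}(\varphi(\bar v))\in[p_s,\pi]$, so Lemma 4 applies. Inside expectations we omit the subscript $D$ from $K,H,\ell,p,y$.

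*1) Two busy reports.* Let $Z=uFP\otimes vPF$, and let $Z^\top$ be $Z$ with its factors exchanged. We have
$$e_0FP=e_0P,\quad e_1FP=\varepsilon e_1P,\quad e_0PF=e_0P-da\,e_1,\quad e_1PF=\varepsilon e_1P+db\,e_0 .$$
Applying $FP\otimes PF$ to (11) and using $\det P=\rho$, we get
$$vFP\otimes uPF=Z+\eta\varepsilon\rho J+d\eta\,[\,b\,e_0P\otimes e_0+\varepsilon a\,e_1P\otimes e_1\,].$$
Also $Z^\top-Z=cJ$, where by (2)
$$\begin{aligned}c&=(vPF)_0(uFP)_1-(vPF)_1(uFP)_0\\&\ge(vFP)_0(uFP)_1-(vFP)_1(uFP)_0=\eta\varepsilon\rho.\end{aligned}$$
Thus $Z+\eta\varepsilon\rho J$ is a convex combination of $Z$ and $Z^\top$. Symmetry and subadditivity of $U$ give
$$\delta_1\ge-b\,U(\hat z;a,0)-\varepsilon a\,U(\hat z;e_1P,1).$$
The vector $e_1P$ has belief $(1-\rho)\pi+\rho$. By convexity and Lemmas 2 and 3,
$$U(\hat z;e_1P,1)\le(1-\rho)U^\bullet(\hat z;\pi)+\rho\,U^{\bullet\bullet}(\hat z)=E[(1-y)K(\pi)+yH].$$
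Therefore
$$\delta_1\ge-bK_0(a)-\varepsilon a\,E[(1-y)K(\pi)+yH]. \tag{12}$$

*2) A busy report followed by an idle report.* In both $R_2(u,v)$ and $R_2(v,u)$ we may replace $K$ by $\ell$. The expression is then bilinear, so (11) gives $\delta_2=E[\varepsilon a\,\ell(p+y)-(1-b)\ell(p)]$. Since $p+y=(1-y)\pi+y$,
$$\delta_2=E\big[\varepsilon a\{(1-y)\ell(\pi)+y\,\ell(1)\}-(1-b)\ell(p)\big]. \tag{13}$$

*3) An idle first report.* By Lemma 5, the function $U(\hat z_s;a,w)-K_s(w)$ belongs to $\mathcal S$. So does its composition with $w\mapsto wP_{T+s}F$, which is therefore at least as large at $v$ as at $u$. Also $U^\bullet(\hat z_s;a)\ge H_s$ by Lemma 1. Hence
$$\delta_3\ge E\big[\ell'_D(e_0P_{T+D}F)+d\,pH\big],$$
where $\ell'_s$ is the chord of $K_s$ through $vP_{T+s}F$ and $uP_{T+s}F$.

By (2), each end of $\ell'_s$ is at or to the left of the corresponding end of $\ell_s$. The belief of $e_0P_{T+s}F$ lies to the left of all four ends. At such a point, the value of a chord of a convex function cannot increase when either end moves to the right. So
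$$\ell_s'(e_0P_{T+s}F)\ge\ell_s(e_0P_{T+s}F)=\ell_s(p_s)-d\,p_s\ell_s(1),$$
and
$$\delta_3\ge E\big[\ell(p)+d\,p\,(H-\ell(1))\big]. \tag{14}$$

Adding (12)–(14) and using $p=\pi(1-y)$, we arrive at
$$\begin{aligned}\delta_1+\delta_2+\delta_3\ \ge\ &E\big[(1-y)\{d\pi(H-\ell(1))-\varepsilon a(K(\pi)-\ell(\pi))\}\big]\\&+b\,E[\ell(p)-K_0(a)]-\varepsilon a\,E[y(H-\ell(1))].\end{aligned}$$
The first line is nonnegative by (8), and the second by (9). This proves $(\mathrm M_m)$ and completes the proof of Theorem 1. ∎

### E. Round-Robin Sensing

Round-robin sensing visits the channels $1,\dots,N$ cyclically, whatever the outcomes. Let $\beta=1-a$ be the probability, as in [2], that a busy channel is busy one sensing period later.

**Corollary 1.** *From the stationary start, and for any $T_{tr}>0$, round-robin sensing stochastically minimizes the EDT if and only if*
$$\varepsilon\le\frac{\lambda(1-\beta)}{\mu\beta}. \tag{15}$$

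*Proof.* Condition (15) is equivalent to $\varphi(\pi)\le a$. Suppose it holds. When the SU leaves a channel, that channel has belief at most $a$. Every other channel has either never been sensed or been unobserved for at least $T_s$, so its belief is at least $a$. Since $\tau_s$ preserves order, round robin is myopic.

Now suppose $\varphi(\pi)>a$. The first $N$ choices of round robin are still myopic. With positive probability, the first one gives a slot shorter than $T_{tr}$ and the next $N-1$ give busy reports. On this event, just after $t_2$, channel 1 has belief $a$ and channel 2 has belief $\varphi(\pi)$. At $t_{N+1}$ round robin therefore senses channel 1, although channel 2 has a strictly larger belief.

The probability that a sensing instant completes an unfinished packet is proportional to the belief of the sensed channel. Hence $\Pr[T_{ED}\le T_{tr}+NT_s]$ is strictly smaller under round robin than under the myopic policy. ∎

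For the values $\lambda=3$ and $\mu=2$ used in [2], the threshold (15) is about $0.24$ at $T_s=0.5$ and about $0.05$ at $T_s=0.1$. It behaves like $T_s/\mu$ as $T_s\to0$. For any fixed $\varepsilon>0$, sufficiently fast sensing thus makes round robin suboptimal, while the myopic policy remains optimal.

## IV. Application to Secondary Queuing Analysis

Let packets enter a first-in-first-out queue, with arrival times and lengths independent of the channels and of the sensing errors. The SU does not sense while the queue is empty, and it senses immediately when a packet arrives to an empty queue. The channels start in steady state.

### A. Packet Service Time

Following [2], a packet is of Type 1 if it arrives to a nonempty system, and of Type 2 otherwise.

**Corollary 2.** *Under myopic sensing, the service time of each packet of either type is stochastically minimal among all policies, given the state in which its service begins.*

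*Proof.* If exactly one belief exceeds $\pi$, the myopic policy senses that channel. By induction, whenever the SU holds a channel, all other beliefs are at most $\pi$. Only the most recently used channel can have a larger belief when a Type 2 packet arrives, so Theorem 1 applies to that packet.

A Type 1 packet first uses the rest of the current transmission slot, which involves no decision. If it is unfinished, Theorem 1 applies to its remainder at the next sensing instant. ∎

### B. Busy Periods

**Corollary 3.** *(i) Let a busy period of the queue start from a regular belief vector. The myopic policy stochastically minimizes its length, the number of packets served in it, and the sum of their delays. This holds even against policies that know all future arrivals.*

*(ii) Let the arrivals be Poisson, with independent and identically distributed packet lengths. Let $B$ be the length of a busy period under any policy from the stationary start. Then every myopic busy period $B^*$ and every nondecreasing $\Phi\ge0$ satisfy*
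$$E[\Phi(B^*)\mid\text{past}]\le\min(\pi,1-\pi)^{-N}\,E[\Phi(B)].$$

*Proof.* (i) Condition on the arrival times $0=A_1\le A_2\le\cdots$ and on the packet lengths. Extend the competing policy arbitrarily beyond the end of its busy period. Let $C_k$ be the EDT of the first $k$ packets regarded as one packet.

The busy period serves $k^*=\min\{k:C_k<A_{k+1}\}$ packets. It has length $C_{k^*}$ and total delay $\sum_{k\le k^*}(C_k-A_k)$. All three quantities are nondecreasing in the sequence $(C_k)$, so Theorem 1(ii) applies.

(ii) Every law of the channel states has density at most $\min(\pi,1-\pi)^{-N}$ with respect to the stationary law. Run the given policy from the current belief vector, which is regular, and apply part (i). ∎

Consequently, if any policy gives busy periods a finite mean, higher moment or exponential moment, then so does the myopic policy. These statements compare policies from a common starting state. We do not claim that the steady-state mean delay is minimal, since different policies leave different information for the next busy period.

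## V. Conclusion

We determined an optimal sensing policy for work-preserving secondary transmission over identical Markov channels with false alarms and no missed detections. From every regular initial state, the myopic policy minimizes the EDT in stochastic order, jointly over packet sizes and for every false alarm probability below one. Round robin from the stationary start is optimal exactly under (15). The same policy stochastically minimizes service times and busy periods, given their starting states. The proof does not cover unequal channels, missed detections, or initial states with several beliefs above $\pi$.

## Appendix A

In this appendix we prove Lemma 1 and record some consequences.

Monotonicity in $h$ and $t$ holds policy by policy, because $g$ is nondecreasing and the channels are time-homogeneous.

For the beliefs we use induction on the horizon. At horizon zero, $V$ does not depend on them. By (3), monotonicity passes from $V$ to $U$ at the same horizon. Given monotonicity of $U$ at the lower horizon, (5) is nondecreasing in every unsensed belief.

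For the sensed belief, let $x<x'\le\pi$, and put
$$\delta=x'-x,\qquad o=xF-d\delta\,e_0. \tag{16}$$
The vector $o$ is nonnegative, has the same mass as $x'F$, and has belief at most that of $x'F$. Since $U(z^+;0)\le U^\bullet(z^+)$ by induction,
$$U(z^+;xF)\le U(z^+;o)+d\delta\,U(z^+;0)\le U(z^+;x'F)+d\delta\,U^\bullet(z^+).$$
This says that $Q(z;x)\le Q(z;x')$. Taking the maximum over channels proves the lemma. ∎

The contexts $z^++s$ and $(z+s)^+$ differ only in their records, and the second has the larger one. Lemma 1 and (5) therefore give
$$V(z+s;w,v)\ge U(z^++s;wF,v)+d\,w_1U^\bullet(z^++s;v). \tag{17}$$
Taking $w=e_0$ and substituting in the definitions, we obtain
$$U^\bullet(z^+)\le V^\bullet(z),\qquad U^{\bullet\bullet}(z^+)\le V^{\bullet\bullet}(z). \tag{18}$$
During a wait of length $T$, the belief of a vacated channel rises from $0$ to $a$. So (3) and Lemma 1 also give
$$V^\bullet(z+T)\le U^\bullet(z),\qquad V^{\bullet\bullet}(z+T)\le U^{\bullet\bullet}(z). \tag{19}$$

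## Appendix B

In this appendix we prove Lemma 2.

*1) A convexity inequality.* Let $k$ be convex on $[0,1]$ with $k(1)\le M$. Let $q\le\pi$ be a belief and $y=e^{-\kappa s}$. Then
$$k(qFP_s)+dq\,[\,yM+(1-y)k(\pi)\,]\le k(qP_sF)+d\,\tau_s(q)M. \tag{20}$$
To prove this, let $\ell$ be the linear function that equals $k$ at $qP_sF$ and equals $M$ at $e_1$. It dominates $k$ between these two beliefs. By (2) and $q\le\pi$, that range contains $\pi$ and the belief of $qFP_s$. Now apply $\ell$ to the identity
$$qFP_s+dq\,[\,y\,e_1+(1-y)(1-\pi,\pi)\,]=qP_sF+d\,\tau_s(q)\,e_1,$$
in which both sides equal $qP_s$. This gives (20).

*2) A class of concave functions.* For $\chi\in[0,1]$, let $\mathcal C(\chi)$ consist of the concave functions $c$ on $[0,1]$ such that $c(0)\ge0$ and $\ell(1)\ge\chi\ell(0)$ for every chord $\ell$. The chord condition is equivalent to
$$c(x')(1-x+\chi x)\ge c(x)(1-x'+\chi x')\qquad\text{for }x<x'.$$
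It can therefore be checked separately on $[0,\pi]$ and $[\pi,1]$.

Every chord of a member has $\ell(0)\ge c(0)\ge0$. Hence all members are nonnegative, and the class shrinks as $\chi$ grows. The class contains the nonnegative constants and is closed under nonnegative mixtures and minima.

Put $\chi_V=\max(0,1-d/a)$ and $\chi_U=\chi_V/\varepsilon\le1$. We need three further closure properties.

(a) *If $c\in\mathcal C(\chi_U)$, then $c(wF)\in\mathcal C(\chi_V)$.* The substitution changes the values $(\ell(0),\ell(1))$ of a chord to $(\ell(0),\varepsilon\ell(1))$.

(b) *If $c\in\mathcal C(\chi_V)$, then $c(wP)\in\mathcal C(\chi_U)$.* Since $1-b-\chi_Ua\ge\rho>0$, every chord $\ell$ of $c$ satisfies
$$\ell(e_1P)-\chi_U\ell(e_0P)\ge\ell(0)\,[\,b+(1-b)\chi_V-\chi_U(1-a+a\chi_V)\,].$$
The bracket equals $b(1-\chi_V)\ge0$, because either $\chi_V=\chi_U=0$ or $1-a+a\chi_V=\varepsilon$.

(c) *If $c\in\mathcal C(\chi)$ and $y=e^{-\kappa s}$, then $c(\tau_s(x))-(1-y)c(\pi)\in\mathcal C(\chi)$.* This function is concave, and it is at least $yc(x)\ge0$. Each of its chords has the form $y\ell(x)+(1-y)[\ell(\pi)-c(\pi)]$, where $\ell$ is a chord of $c$. If both ends lie on the same side of $\pi$, the bracket is nonnegative by concavity, and the chord condition follows.

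*3) The induction.* We show that
$$V^\bullet(z)-V(z;\cdot)\in\mathcal C(\chi_V),\qquad U^\bullet(z)-U(z;\cdot)\in\mathcal C(\chi_U). \tag{21}$$
At horizon zero the first function is a nonnegative constant. At any horizon, the first statement implies the second by (3), (19) and (b).

It remains to show that $V^\bullet-Q\in\mathcal C(\chi_V)$ for each choice of sensed channel, assuming (21) at lower horizons. If the displayed channel is sensed, then
$$V^\bullet(z)-Q(z;x)=[V^\bullet(z)-U^\bullet(z^+)]+c(xF),$$
where $c=U^\bullet(z^+)-U(z^+;\cdot)$. The claim follows from (18) and (a).

If another channel is sensed, display it as well, with belief $q\le\pi$. Put
$$k_s=U(z^++s;0,\cdot),\qquad M_s=U^\bullet(z^++s;0),\qquad c_s=M_s-k_s\in\mathcal C(\chi_U).$$
By (17), $V^\bullet(z;q)\ge E[k_D(qP_DF)+d\,\tau_D(q)M_D]$. Applying (20), we get
$$V^\bullet(z;q)\ge U^\bullet(z^+;qF)+dq\,U^{\bullet\bullet}(z^+). \tag{22}$$
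On the other hand, $Q(z;q,x)=U(z^+;qF,x)+dq\,E[k_D(\tau_D(x))]$. So $V^\bullet(z;q)-Q(z;q,x)$ is a nonnegative constant plus
$$\big[U^\bullet(z^+;qF)-U(z^+;qF,x)\big]+dq\,E\big[c_D(\tau_D(x))-(1-e^{-\kappa D})c_D(\pi)\big].$$
By induction and (c), this belongs to $\mathcal C(\chi_U)\subset\mathcal C(\chi_V)$. This proves (21).

The first two claims of Lemma 2 are the nonnegativity of the functions in (21). The chord through $0$ and $1$ gives
$$U(z;1)-U(z;0)\le(1-\chi_U)[U^\bullet(z)-U(z;0)].$$
Since $\varepsilon a(1-\chi_U)=\varepsilon a-\max(0,a-d)\le d$, inequality (6) follows. ∎

## Appendix C

In this appendix we prove Lemma 3. For $f\in\{U,V\}$, convexity and Lemma 2 give
$$f^\bullet(z;\pi)\le f^{\bullet\bullet}(z),\qquad f^\bullet(z;1)\le f^{\bullet\bullet}(z). \tag{23}$$
We use induction on the horizon. At horizon zero, the claim for $V$ follows from monotonicity in $t$.

The claim for $V$ implies the claim for $U$ at the same horizon. Indeed, $U(z;1,1)=V(z+T;\tau_T(1),\tau_T(1))$ is at most the largest value of $V(z+T;\cdot,\cdot)$ on $\{\pi,1\}^2$. By Lemma 2, (23) and the claim for $V$, each of these values is at most $V^{\bullet\bullet}(z+T)$. Then (19) applies.

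Assume the claim for $U$ at the lower horizon. By (23) and (18), sensing one of the two idle channels has value
$$\varepsilon U(z^+;1,1)+d\,U^\bullet(z^+;1)\le U^{\bullet\bullet}(z^+)\le V^{\bullet\bullet}(z).$$

If a third channel is sensed, display it with belief $q\le\pi$. The value is
$$Q=U(z^+;qF,1,1)+dq\,E\big[U(z^++D;0,\tau_D(1),\tau_D(1))\big].$$
With $y=e^{-\kappa s}$ and $z_s=z^++s$, put
$$\begin{aligned}k_s(x)&=(1-y)U(z_s;0,x,\pi)+y\,U^\bullet(z_s;0,x),\\ M_s&=(1-y)U^\bullet(z_s;0,\pi)+y\,U^{\bullet\bullet}(z_s;0).\end{aligned}$$
The function $k_s$ is convex, and $k_s(1)\le M_s$ by Lemma 2 and (23).

By induction, the first term of $Q$ is at most $U^{\bullet\bullet}(z^+;qF)=E[k_D(qFP_D)]$. For the second term, convexity, Lemma 2 and induction give
$$\begin{aligned}U(z_s;0,\tau_s(1),\tau_s(1))&\le(1-y)^2U(z_s;0,\pi,\pi)+2y(1-y)U^\bullet(z_s;0,\pi)+y^2U^{\bullet\bullet}(z_s;0)\\&=yM_s+(1-y)k_s(\pi).\end{aligned}$$
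By (20), it follows that $Q\le E[k_D(qP_DF)+d\,\tau_D(q)M_D]$.

Write $q'=\tau_s(q)$. At $D=s$, the quantity being averaged is
$$(1-y)\big\{U(z_s;0,q'F,\pi)+dq'U^\bullet(z_s;0,\pi)\big\}+y\big\{U^\bullet(z_s;0,q'F)+dq'U^{\bullet\bullet}(z_s;0)\big\}.$$
The first brace is at most $V(z+s;0,q',\pi)$ by (17). The second is at most $V^\bullet(z+s;0,q')$, by (22) and monotonicity in the record. Averaging gives $Q\le V^{\bullet\bullet}(z;q)$, as required. ∎

## Appendix D

In this appendix we prove Lemma 5. We assume $(\mathrm M_m)$, and all horizons are at most $m$.

*1) Subdivision of a rectangle.* Let each of two displayed vectors move along a segment on which its belief is nonincreasing. Suppose that all resulting belief vectors are regular. Call the pair of starting points the *upper* corner, and the pair of end points the *lower* corner. Let $\square f$ be the sum of $f$ at these two corners minus its sum at the other two. This quantity is additive under subdivision.

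Cut both segments wherever the belief crosses one of the following levels: the four endpoint beliefs, the largest undisplayed belief, and $\pi$. In each cell, the two belief ranges either coincide or one lies weakly below the other. Neither range contains one of the levels in its interior.

Some channel therefore has a largest belief at both the upper and the lower corner of the cell. Let $Q$ be the value of sensing it. Then $V=Q$ at those two corners by $(\mathrm M_m)$, and $V\ge Q$ at the others. On that cell,
$$\square V\le\square Q. \tag{24}$$

*2) A bound on mixed differences.* Consider segments from $u$ to $u+\xi$ and from $v$ to $v+\zeta$ as above, with $\xi,\zeta\ge0$ and $\bar u,\bar v\le\pi$. We claim that
$$\square V\le V(z;\xi,\zeta),\qquad \square U\le U(z;\xi,\zeta). \tag{25}$$
At horizon zero, $V$ is bilinear and equality holds. The maps $F$ and $P_s$ preserve the hypotheses, so the claim passes from $V$ to $U$ by (3).

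Given the claim for $U$ at the lower horizon, we have $\square Q\le Q(z;\xi,\zeta)$ for every choice of sensed channel, where $Q$ is regarded as a function of the two displayed vectors. Indeed, induction applies to every term of (5) except the transmission term of a displayed channel. For the first displayed channel, that term contributes
$$d\,\xi_1[U^\bullet(z^+;v+\zeta)-U^\bullet(z^+;v)]\le d\,\xi_1U^\bullet(z^+;\zeta)$$
by subadditivity. The second displayed channel is symmetric.

By (24), a cell with increments $\alpha\xi$ and $\alpha'\zeta$ thus has $\square V\le\alpha\alpha'V(z;\xi,\zeta)$. Summing over the cells proves (25).

*3) Proof of Lemma 5.* Let $\Delta(w)=V(z';x',w)-V(z;x,w)$. At horizon zero, $\Delta$ is a nonnegative multiple of $w_0+w_1$. The statement passes from $V$ to $U$ by (3) and the closure properties of $\mathcal S$. So assume it for $U$ at the lower horizon.

For a fixed sensed channel, let $\Delta_Q$ be the same difference with $Q$ in place of $V$. Then $\Delta_Q\in\mathcal S$ in each of the following cases.

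- *An undisplayed channel is sensed, or $x=x'$ and the channel with that belief is sensed.* By (5), $\Delta_Q$ is a nonnegative mixture of differences of $U$ covered by the induction hypothesis, evaluated at $w$ or $wP_s$.
- *The channel $w$ is sensed.* Then $\Delta_Q$ is one such difference evaluated at $wF$, plus a multiple of $w_1$ that is nonnegative by Lemma 1.

Since $\mathcal S$ is closed under addition, it suffices to treat $x=x'$ and $z=z'$ separately.

If $x=x'$, the myopic choice is the same for $z$ and $z'$. It can be taken constant on each of at most two closed intervals of $\bar w$. On each interval $\Delta$ equals some $\Delta_Q\in\mathcal S$, so $\Delta\in\mathcal S$.

Now let $z=z'$ and $x<x'$. For $\bar w\le\pi$, Lemma 1 gives $\Delta\ge0$. For $\bar w\ge\pi$, sensing $w$ is myopic, so $\Delta=\Delta_Q\ge0$.

It remains to show that $\square V\le0$ for the segments from $x'$ to $x$ and from $w$ to $w+\eta e_0$. We subdivide as in step 1, and choose to sense $w$ in every cell where $\bar w\ge\pi$. By (24) and the cases above, only the cells in which the first displayed channel is sensed remain. In these cells all beliefs are at most $\pi$.

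Use the letters $x,x',w,\eta$ for such a cell, and define $\delta$ and $o$ by (16). Then
$$\begin{aligned}\Delta_Q(w)={}&\big[U(z^+;x'F,w)-U(z^+;o,w)\big]\\&+\big[d\delta\,U^\bullet(z^+;w)+U(z^+;o,w)-U(z^+;o+d\delta e_0,w)\big].\end{aligned}$$
The first bracket belongs to $\mathcal S$ by induction, because $x'F$ and $o$ have equal mass and ordered beliefs. When $w$ is replaced by $w+\eta e_0$, inequality (25) shows that the second bracket increases by at least
$$d\delta\,\big[U^\bullet(z^+;w+\eta e_0)-U^\bullet(z^+;w)-\eta\,U(z^+;0,0)\big]. \tag{26}$$

Use the notation (7) with context $z^+$ and $\theta=0$. Let $\ell_s$ be the chord of $K_s$ through $wP_s$ and $(w+\eta e_0)P_s$, whose left end lies in $[p_s,\pi]$. Expression (26) equals $d\delta\eta\,E[\ell_D(p_D)-K_0(p_0)]$, which is nonnegative by (9). Thus $\square Q\le0$ on the cell, and (24) completes the proof. ∎
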